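# Non-Stochastic Control against Non-Stabilizing Controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret in non-stochastic control is usually measured against stabilizing linear controllers. We study the benchmark of *all* linear dynamic controllers whose inputs stay bounded on the realized disturbances, whether they stabilize or not. Its difficulty is set by the entropy $h=\sum_j\log^+|\lambda_j|$ of the closed loop.

For a known, stable, partially observed plant and closed loops of order $n$, the minimax regret is $\Theta(Th+n^2\log T)$ for strongly convex losses and $\Theta(T\sqrt h+n\sqrt{T\log T})$ for convex losses. The upper bounds need no decay function, stochastic noise or smoothness. They extend to unknown plants at an additive cost of $\widetilde O(\sqrt T)$ and $\widetilde O(T^{2/3})$, respectively.

For every stable plant and fixed quadratic loss, we also determine the exact minimax regret per unit of disturbance energy. As $h$ grows, it rises from zero to the optimal regret against a clairvoyant controller.

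## 1 Introduction

In non-stochastic control, a learner is compared with the best controller in hindsight for one realized sequence of disturbances and losses. Simchowitz, Singh and Hazan [SSH20] studied the partially observed system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t. \tag{1.1}$$
They obtained sublinear regret against stabilizing linear dynamic controllers (LDCs) whose closed loops obey a common decay bound.

Stability concerns every disturbance sequence, but the comparator has to perform on only one. *Why must the comparator be stabilizing, and what does it cost to drop this requirement?*

A non-stabilizing controller can be very good in hindsight. Consider the recursion $u_{t+1}=2u_t-y_t$, started at $u_1=\sum_{s\ge1}2^{-s}y_s$. It is causal and has one state, yet it produces the bounded, anticipating signal $u_t=\sum_{j\ge0}2^{-j-1}y_{t+j}$. The unstable mode reads the future from the digits of a parameter.

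We determine how much this helps:

1. Closed-loop entropy $h$ costs $\Theta(T\sqrt h)$ regret for convex losses and $\Theta(Th)$ for strongly convex losses (Theorems 1 and 3). At fixed order, sublinear regret is possible exactly when $h=o(1)$.
2. At $h=0$, a bound on the order $n$ replaces the decay assumption. The resulting term $n^2\log T$ is necessary even for strictly stabilizing controllers.
3. For a fixed quadratic loss, the optimal coefficient of the linear term is given by an exact formula (Theorem 4).

**Organization.** Section 2 defines the benchmark, and Section 3 gives our representation of it. Section 4 states the algorithm and results. Sections 5–7 treat known systems, unknown systems and quadratic losses. Appendix A proves Theorem 3, and Appendix B contains two deferred proofs.

### 1.1 Problem Setting

**Dynamical model.** In (1.1), $x_1=0$ and the dimensions are $d_x,d_u,d_y$. The Markov operator of the plant is $G^{[i]}=CA^{i-1}B$ for $i\ge1$, with $G^{[0]}=0$. Following [SSH20], *Nature's y's* are the outputs $y^{\rm nat}_t$ under zero input. Thus $y=y^{\rm nat}+Gu$.

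**Interaction model.** In round $t$, the learner observes $y_t$, chooses $u_t$, and then sees a convex loss $\ell_t$. Its cost is $J_T(\mathsf{alg})=\sum_{t\le T}\ell_t(y_t,u_t)$.

**Policy regret.** An LDC $\pi$ is a system
$$s_{t+1}=A_\pi s_t+B_\pi y_t,\qquad u_t=C_\pi s_t+D_\pi y_t,\qquad s_1=0.$$
In feedback with (1.1), on the realized disturbances, it produces $(y^\pi_t,u^\pi_t)$ and has cost $J_T(\pi)$. Regret is $J_T(\mathsf{alg})-\inf_\pi J_T(\pi)$, with the infimum over the benchmark.

**Notation.** The symbol $z$ denotes the unit delay, so causal filters and signals are power series in $z$. Signals vanish for $t\le0$, and $\|x\|_T^2=\sum_{t\le T}\|x_t\|^2$. For a filter $f$, $\|f\|_1$ is the sum of the operator norms of its coefficients, and $\|f\|_\infty$ is its supremum norm on the unit disc. Causality and Parseval's identity give $\|fx\|_T\le\|f\|_\infty\|x\|_T$. The symbol $\lesssim$ hides universal constants.

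### 1.2 Contributions

The table gives our rates for a fixed plant.

| Loss | Known system (minimax rate) | Unknown system (additional regret) |
|---|---|---|
| Convex | $\Theta(T\sqrt h+n\sqrt{T\log T})$ | $\widetilde O(T^{2/3})$ |
| Strongly convex | $\Theta(Th+n^2\log T)$ | $\widetilde O(\sqrt T)$ |

The main obstacle is that an unstable comparator cannot be simulated from approximate parameters, because an exponentially small error makes the simulation diverge. We instead pass its inputs through a nearly all-pass filter that cancels its unstable poles. The part that the filter removes is reconstructed from past loss gradients. The filter has gain about $e^h$, which is the source of the entropy term.

### 1.3 Prior Work

**Non-stochastic control.** The setting is due to [ABHKS19]. Partial observation and the LDC benchmark are due to [SSH20], whose fast rates require smooth losses and partly stochastic noise. Simchowitz [Sim20] obtained fast rates under fully adversarial noise. These works assume a common decay bound on the comparators.

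The closest recent work is Xu [Xu26], on known, fully observed systems. It proves $\Theta(\sqrt{T\log T})$ regret against an $\ell_1$ ball of responses with no common decay. Under strong convexity, it gives logarithmic regret for finite classes and for stable state feedback. Its general reduction allows arbitrary policies, but its rates for linear classes concern summable responses. Our benchmark contains responses that grow exponentially.

**Prediction.** Autoregression is used to cancel marginally stable modes in [HLSZZ18, GLSZZ20]. In [RAH26] it is combined with online ridge regression to predict bounded trajectories of noiseless unstable systems. There the trajectory is observed, whereas the trajectory of our comparator never is.

**Clairvoyant benchmarks.** Sabag et al. [SGLH21] identify the optimal regret against the noncausal controller with a squared Hankel norm. Theorem 4 uses their completion of squares and, like them, Nehari's theorem. Its limit as $h\to\infty$ is their formula, with $y^{\rm nat}$ as the disturbance.

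**Entropy and feedback.** The quantity $h$ is the critical data rate for stabilization [NEMM04]. Unstable dynamics also underlie feedback coding [SK66, Eli04], and our lower bounds use that idea. Reflecting poles with an all-pass filter is classical.

**Online learning.** We use a quadratic surrogate in the spirit of [vEK16] and the constraint reduction of [CO18]. In our aggregation step, the variance of the experts pays for memory, an idea also used in [Xu26].

## 2 Assumptions and Regret Benchmark

Fix an input radius $R>0$.

**Assumption 1.** The matrix $A$ is stable. The learner knows $k\ge1$ and $R_G$ such that
$$1+\sum_{i\ge1}e^{i/k}\|G^{[i]}\|\le R_G. \tag{2.1}$$

**Assumption 2.** For all $t$, $\|y^{\rm nat}_t\|\le R_{\rm nat}$.

Inputs of norm at most $R$ then keep both $(y_t,u_t)$ and $\phi_t:=(y_t,u_{t-1})$ in the ball of radius $R_\phi:=R_{\rm nat}+R_GR$.

**Assumption 3.** For some $\alpha\ge0$, every $\ell_t(y,u)-\frac\alpha2\|u\|^2$ is convex. The subgradients of $\ell_t$ have norm at most $L$ on the ball of radius $R_\phi$.

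Put $\Gamma=LR_G$ and $d=d_u(d_u+d_y)$. To simplify logarithms, we assume $T\ge\max\{3,\ d_u+d_y,\ R_\phi/R\}$.

**Definition 2.1 (Order, entropy and size).** The closed-loop matrix of an LDC $\pi$ is
$$A_{\rm cl}=\begin{bmatrix}A+BD_\pi C&BC_\pi\\ B_\pi C&A_\pi\end{bmatrix}.$$
The *order* $n(\pi)$ is its dimension. The *entropy* is $h(\pi)=\sum_j\log\max\{1,|\lambda_j|\}$, summed over its eigenvalues with multiplicity. The *response* of $\pi$ is the causal filter $M$ with $u^\pi=My^{\rm nat}$. The *size* is $\Lambda(\pi)=\max_{i\le n(\pi)}\|M^{[i]}\|$.

**Definition 2.2 (Benchmark).** Let $h\ge0$, $n\ge d_x$ and $\Lambda\ge1$. The class $\Pi(h,n,\Lambda)$ consists of the LDCs with $h(\pi)\le h$, $n(\pi)\le n$ and $\Lambda(\pi)\le\Lambda$ such that $\max_{t\le T}\|u_t^\pi\|\le R$ on the realized disturbances. We write $\mathrm{Regret}_T(h,n,\Lambda)$ for regret against this class.

The size constrains only the first few Markov parameters. It enters our bounds through
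$$\iota:=n\log T+\log\Lambda .$$
If the matrices of the plant and controller have norm $\mathrm{poly}(T)$, one can take $\iota=O(n\log T)$. Every stabilizing LDC has entropy zero, whatever its stability margin.

## 3 The All-Pass Representation

Every comparator obeys a recurrence driven by signals that the learner sees. No model of the plant is needed to form these signals.

**Lemma 3.1.** Let $\pi$ be an LDC and put $a(z)=\det(I-zA_{\rm cl})$. There is a matrix polynomial $N$ of degree at most $n(\pi)$ such that, whatever inputs the learner plays,
$$a\,u^\pi=N\phi .$$
Each coefficient of $N$ has norm at most $2^{n(\pi)}e^{h(\pi)}\Lambda(\pi)R_G$.

*Proof.* We have $y^\pi_t=y_t+C(x^\pi_t-x_t)$. Hence the pair $(x_t^\pi-x_t,s_t)$ starts at zero and evolves with matrix $A_{\rm cl}$, driven only by $(y_t,u_t)$. By Cramer's rule, $u^\pi=M_1y+M_2u$, where $aM_1$ and $aM_2$ are polynomials of degree at most $n(\pi)$.

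Taking $u=0$ shows that $M_1=M$. Taking zero disturbances shows that $M_2=-MG$. So $N=[\,aM,\ -aMG/z\,]$. The coefficient bound follows from $\|a\|_1\le\prod_j(1+|\lambda_j|)\le2^{n(\pi)}e^{h(\pi)}$ and $1+\|G\|_1\le R_G$. ∎

The converse is the classical internal-model construction.

**Lemma 3.2.** Suppose a causal filter $M$ has a realization of dimension $m$ with state matrix $A_M$. Then $M$ is the response of an LDC of order $2d_x+m$. Its closed-loop eigenvalues are those of $A_M$ together with two copies of those of $A$.

*Proof.* The controller runs $\hat x_{t+1}=A\hat x_t+Bu_t$ and feeds $y_t-C\hat x_t=y_t^{\rm nat}$ to $M$. In the coordinates $(x-\hat x,\ \text{state of }M,\ \hat x)$, the closed loop is block triangular with diagonal blocks $A,A_M,A$. ∎

We now move the poles into the stable region. Let $a=\prod_{j\le n}(1-\lambda_jz)$ be real, padded with zero values of $\lambda_j$ if necessary, and let $0<\rho\le1$. Set $\lambda_j^\sharp=\lambda_j$ if $|\lambda_j|\le1$, and $\lambda_j^\sharp=1/\bar\lambda_j$ otherwise. Define the real filters
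$$a^\sharp=\prod_{j\le n}(1-e^{-\rho}\lambda_j^\sharp z),\qquad S=\frac a{a^\sharp}=1+\sum_{j\ge1}S_jz^j .$$

**Lemma 3.3.** Suppose $\sum_j\log^+|\lambda_j|\le h$, and put $h'=h+n\rho$. Then
$$\|S\|_\infty\le e^{h'},\qquad |S_j|\le2\sinh h'\quad(j\ge1),\qquad \|1/a^\sharp\|_1\le(2/\rho)^n .$$

*Proof.* On the unit circle, $|1-\lambda_jz|=\max\{1,|\lambda_j|\}\,|1-\lambda_j^\sharp z|$. For $|w|\le1$, we have $|1-w|\le|e^\rho-w|=e^\rho|1-e^{-\rho}w|$. These give the first bound.

Wiener's inequality states that if $f$ is analytic with $|f|\le1$ on the disc, then its coefficients satisfy $|f_j|\le1-|f_0|^2$ for $j\ge1$. Applying it to $e^{-h'}S$ gives the second bound.

Finally, $\|1/a^\sharp\|_1\le(1-e^{-\rho})^{-n}\le(2/\rho)^n$. ∎

Thus $Su^\pi=(N/a^\sharp)\phi$ is a *stable* function of the learner's observations.

The remainder $(1-S)u^\pi$ cannot be ignored. If $y^{\rm nat}$ is a single impulse, an integrator plays a constant forever, while a disturbance response controller of memory $m$ plays zero after $m$ rounds. Our algorithm recovers the remainder from the losses.

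## 4 Algorithmic Description and Main Results

We reduce control to the following forecasting problem.

**Definition 4.1 (Forecasting with installments).** In round $t$, a forecaster sees $\phi_t$ and outputs $\bar u_t\in\mathbb R^{d_u}$. The label is $\tau_t=\sum_{i=0}^{T-t}\tau_{t,i}$, and the installment $\tau_{t,i}$ is revealed at the end of round $t+i$. We assume
$$\|\tau_{t,i}\|\le c_i,\qquad \sum_{i\ge0}e^{i/k}c_i\le Y,\qquad Y\ge R .$$
We write $\tau_s^{(t)}=\sum_{i\le t-s}\tau_{s,i}$ for the part of $\tau_s$ known after round $t$.

> **Algorithm 1 (All-Pass Control).**
> **Input:** a step size $\kappa\ge R/\Gamma$, a model $\widehat G$ satisfying (2.1), and the forecaster of Proposition 5.2 with $Y=R+2\kappa\Gamma$.
>
> For $t=1,\dots,T$:
> 1. Observe $y_t$, give $\phi_t$ to the forecaster, and receive $\bar u_t$.
> 2. Play the projection $u_t$ of $\bar u_t$ onto the ball of radius $R$. Let $\nu_t$ be the unit vector along $\bar u_t-u_t$, or zero if $\bar u_t=u_t$.
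> 3. Take $(g^y_t,g^u_t)\in\partial\ell_t(y_t,u_t)$.
> 4. Reveal $\tau_{t,0}=u_t-\kappa(g_t^u+\Gamma\nu_t)$, and $\tau_{t-i,i}=-\kappa\,\widehat G^{[i]\top}g_t^y$ for $1\le i<t$.

These installments satisfy Definition 4.1 with $c_0=R+\kappa(L+\Gamma)$ and $c_i=\kappa L\|\widehat G^{[i]}\|$.

### 4.1 Main Results for Adversarial Losses

**Theorem 1 (Known system).** Suppose Assumptions 1–3 hold, and let $\mathcal C=dn\iota$. With $\widehat G=G$, Algorithm 1 has the following guarantees on every sequence.

(a) If $\kappa=\frac R\Gamma\max\big\{1,\sqrt{T/(k(Th+\mathcal C))}\big\}$, then
$$\mathrm{Regret}_T(h,n,\Lambda)\lesssim\Gamma R\sqrt{kT\,(Th+\mathcal C)} .$$

(b) If $\alpha>0$ and $\kappa=2/\alpha$, then simultaneously for all $h\ge0$,
$$\mathrm{Regret}_T(h,n,\Lambda)\lesssim\frac{k\Gamma^2}{\alpha}\,(Th+\mathcal C).$$

(c) There is also a polynomial-time forecaster for which (a) and (b) hold with $\mathcal C=\iota\sqrt{dnT\log T}$.

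The forecaster behind (a) and (b) enumerates $e^{O(dn\iota)}$ filters. The one in (c) has a larger sublinear term but the same entropy term.

**Theorem 2 (Unknown system).** Suppose $G$ is unknown and the disturbances are oblivious. With an initial estimation phase, the bounds of Theorem 1 hold in expectation with an extra $O((T\log T)^{2/3})$ in (a) and $O(\sqrt T\log T)$ in (b). The extra terms do not depend on $h$, $n$ or $\Lambda$.

**Theorem 3 (Lower bounds).** There are universal constants $c,C_1>0$ with the following property. Fix any known stable plant with $d_y\ge3$, and let $R=1$ and $R_{\rm nat}=2$. Suppose
$$0\le h\le1,\qquad \max\{4d_x,28\}\le n\le T^{1/8},\qquad \Lambda\ge C_1^n .$$

(a) There is an oblivious distribution over disturbances and $1$-Lipschitz convex losses under which every algorithm has
$$\mathbb E\,\mathrm{Regret}_T(h,n,\Lambda)\ge c\big(T\sqrt h+n\sqrt{T\log T}\big).$$

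(b) There is one with losses $\|u-v_t\|^2$, where $\|v_t\|\le1$, under which every algorithm has
$$\mathbb E\,\mathrm{Regret}_T(h,n,\Lambda)\ge c\,(Th+n^2\log T).$$

The terms in $n$ are attained by strictly stabilizing comparators.

For a fixed plant and $C_1^n\le\Lambda\le T^n$, Theorems 1 and 3 match up to constants, jointly in $T$, $h$ and $n$.

### 4.2 The Exact Price of Entropy for Quadratic Losses

Let every loss be $y^\top Q_yy+u^\top Q_uu$, with $Q_y\succeq0$ and $Q_u\succ0$. Identify two-sided sequences with their Fourier series, and write $\|\cdot\|_2$ for the $\ell_2(\mathbb Z)$ norm. Call a rational filter *stable* if it is analytic on the closed unit disc.

Take the spectral factorization $Q_u+G^*Q_yG=\Delta^*\Delta$ on the circle, with $\Delta$ real rational and $\Delta^{\pm1}$ stable. Define
$$F=-(\Delta^*)^{-1}G^*Q_y,\qquad HW=P_-(FW),$$
where $P_-$ keeps the negative powers of $z$. The operator $H$ acts on causal $W\in\ell_2$ and is the Hankel operator of $F$.

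Let $\mathcal W$ be the set of real vector polynomials $W$ with $\|W\|_2=1$ and $W(z)\ne0$ for $|z|\le1$. Let $\mathcal B_h$ be the set of scalar analytic functions $b$ on the disc with real coefficients, $|b|\le1$ and $b(0)\ge e^{-h}$. Define
$$\boxed{\,r(h)=\sup_{W\in\mathcal W,\ b\in\mathcal B_h}\Big(\|HW\|_2^2-\|H(bW)\|_2^2\Big).\,}$$

**Theorem 4 (Exact regret).** Fix a known stable plant, a quadratic loss as above, $h>0$ and $\varepsilon>0$. The $O(\cdot)$ terms below may depend on every fixed parameter, but not on $T$.

(a) For all $n,\Lambda,R,R_{\rm nat}$, some algorithm guarantees, on every sequence,
$$\mathrm{Regret}_T(h,n,\Lambda)\le(r(h)+\varepsilon)\,\|y^{\rm nat}\|_T^2+O(\sqrt T).$$

(b) There are $n,\Lambda,R,R_{\rm nat}$ independent of $T$, and oblivious random disturbances with $\mathbb E\|y^{\rm nat}\|_T^2=T+O(1)$, such that every algorithm has
$$\mathbb E\,\mathrm{Regret}_T(h,n,\Lambda)\ge(r(h)-\varepsilon)\,T-O(\sqrt T).$$

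Lemma 7.1 shows that $\sup_{W\in\mathcal W}\|HW\|_2=\|H\|$. Taking $b$ constant therefore gives
$$(1-e^{-2h})\,\|H\|^2\le r(h)\le\|H\|^2 .$$
Here $\|H\|^2$ is the optimal regret per unit energy against the clairvoyant controller. So whenever foresight has any value, every positive entropy budget forces linear regret, even for one fixed quadratic loss.

**Example 4.1 (Scalar plant).** Let $d_x=d_u=d_y=1$. Then $\Delta$ is a multiple of $(1-pz)/(1-Az)$, where $p$ is the closed-loop LQR pole, and $F$ is a multiple of $1/(z-p)$. Hence $\|H(bW)\|_2=|b(p)|\,\|HW\|_2$. The Schwarz–Pick lemma gives the smallest value of $|b(p)|$, so
$$r(h)=\|H\|^2\left[1-\left(\frac{(e^{-h}-|p|)_+}{1-|p|e^{-h}}\right)^2\right].$$
Once $h\ge\log(1/|p|)$, causal LDCs are exactly as hard to compete with as the clairvoyant controller.

## 5 Analysis for a Known System

We state the reduction with a model error and an exploration phase, so that it also covers Section 6. In rounds $t\le T_0$, the learner may play any inputs of norm at most $R$. The forecaster runs from round 1, and all installments of the labels $\tau_1,\dots,\tau_{T_0}$ are set to zero.

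**Proposition 5.1 (Reduction).** Let $\epsilon_G=\|\widehat G-G\|_1$. For $\pi$ in the benchmark, put $\mathcal R=\|\bar u-\tau\|_T^2-\|u^\pi-\tau\|_T^2$. Then
$$J_T(\mathsf{alg})-J_T(\pi)\le\underbrace{3\Gamma RT_0}_{\text{exploration}}+\underbrace{\frac{\mathcal R}{2\kappa}}_{\text{forecasting}}+\sum_{t>T_0}\Big[L\epsilon_G\|u_t-u_t^\pi\|+\Big(\frac1{2\kappa}-\frac\alpha2\Big)\|u_t-u_t^\pi\|^2\Big].$$

*Proof.* Let $\gamma_t=g^u_t+\sum_{i=1}^{T-t}G^{[i]\top}g^y_{t+i}$, and define $\hat\gamma_t$ in the same way from $\widehat G$. Both have norm at most $\Gamma$, and they differ by at most $L\epsilon_G$. Since $y-y^\pi=G(u-u^\pi)$, Assumption 3 gives
$$J_T(\mathsf{alg})-J_T(\pi)\le\sum_{t\le T}\Big[\langle\gamma_t,u_t-u_t^\pi\rangle-\frac\alpha2\|u_t-u_t^\pi\|^2\Big]. \tag{5.1}$$
Each summand is at most $2\Gamma R$.

For $t>T_0$, we have $\tau_t=u_t-\kappa\tilde\gamma_t$, where $\tilde\gamma_t=\hat\gamma_t+\Gamma\nu_t$. Since $\langle\tilde\gamma_t,\bar u_t-u_t\rangle\ge0$, we get $\|\bar u_t-\tau_t\|^2\ge\kappa^2\|\tilde\gamma_t\|^2$. Since $u_t$ is a projection, $\langle\nu_t,u_t-u_t^\pi\rangle\ge0$. Expanding $\|u_t^\pi-\tau_t\|^2$ now yields
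$$2\kappa\langle\hat\gamma_t,u_t-u_t^\pi\rangle\le\|u_t-u_t^\pi\|^2+\|\bar u_t-\tau_t\|^2-\|u_t^\pi-\tau_t\|^2 .$$
Over $t>T_0$, the last two terms sum to at most $\mathcal R+T_0R^2$. Substitute this in (5.1) and use $\kappa\ge R/\Gamma$. ∎

**Proposition 5.2 (Forecasting).** There is a forecaster such that, for every $h\ge0$ and every $\pi\in\Pi(h,n,\Lambda)$,
$$\mathcal R\lesssim kY^2(Th+\mathcal C),\qquad\mathcal C=dn\iota .$$
A polynomial-time forecaster achieves the same bound with $\mathcal C=\iota\sqrt{dnT\log T}$.

The proof rests on two lemmas. The first shows that one all-pass filter forecasts almost as well as the comparator.

**Lemma 5.3.** Let $S$ be as in Lemma 3.3, with $kh'\le1/2$. Suppose that $\|u^\pi_t\|\le R$ and that, for each $t$, the vector $v_t$ is within $Y/T$ of
$$(Su^\pi)_t-\sum_{j\ge1}S_j\,\tau_{t-j}^{(t-1)} .$$
Then $\|v-\tau\|_T^2-\|u^\pi-\tau\|_T^2\lesssim Y^2(kTh'+1)$.

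*Proof.* The ideal forecast $v^\circ=Su^\pi+(1-S)\tau$ satisfies $v^\circ-\tau=S(u^\pi-\tau)$. Therefore
$$\|v^\circ-\tau\|_T\le e^{h'}\|u^\pi-\tau\|_T .$$
The installments still missing in round $t$ change this forecast by at most
$$\sum_{j\ge1}|S_j|\sum_{i\ge j}c_i\le2\sinh(h')\sum_i i\,c_i\le3kh'Y .$$
We also have $\|u^\pi-\tau\|_T\le2Y\sqrt T$ and $e^{h'}-1\le2h'$. Hence
$$\|v-\tau\|_T\le\|u^\pi-\tau\|_T+Y\sqrt T\,(7kh'+1/T).$$
Squaring proves the claim. ∎

The second lemma aggregates forecasts before their labels are complete. It is proved in Appendix B.1.

**Lemma 5.4.** Let a finite set $\mathcal J$ of experts issue forecasts $v^j_t$ of norm at most $Y$. Put $\eta=1/(40kY^2)$, and let $\bar u_t$ be the average of the $v^j_t$ under the weights
$$p_t(j)\propto\exp\Big(-\eta\sum_{s<t}\|v_s^j-\tau_s^{(t-1)}\|^2\Big).$$
Then $\|\bar u-\tau\|_T^2\le\min_j\|v^j-\tau\|_T^2+40kY^2\log|\mathcal J|$.

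*Proof of Proposition 5.2.* Take $\rho=1/T$ and $\delta=T^{-7n}$. An expert is a pair $(\tilde a,\tilde N)$ of the following form.

- The polynomial $\tilde a=\prod_{j\le n}(1-\tilde\lambda_jz)$ is real, with $\tilde\lambda_j\in\delta(\mathbb Z+\mathrm i\mathbb Z)$ and $|\tilde\lambda_j|\le2$.
- The matrix polynomial $\tilde N$ has degree at most $n$. Its coefficients have entries in $\delta\mathbb Z$ of magnitude at most $2^{n+1}\Lambda R_G$.

Counting gives $\log|\mathcal J|\lesssim dn\iota$. With $\tilde S=\tilde a/\tilde a^\sharp$, the expert computes
$$\big((\tilde N/\tilde a^\sharp)\phi\big)_t-\sum_{j\ge1}\tilde S_j\,\tau^{(t-1)}_{t-j} \tag{5.2}$$
and projects it onto the ball of radius $Y$. Projection can only reduce the distance to $\tau_t$. We aggregate the experts by Lemma 5.4.

If $k(h+n/T)>1/2$, the trivial bound $\mathcal R\le4Y^2T$ suffices. Otherwise, take $(a,N)$ from Lemma 3.1. Round toward zero the entries of $N$ and the real and imaginary parts of each $\lambda_j$. This preserves conjugate symmetry and does not increase the entropy. The resulting expert satisfies
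$$(\tilde N/\tilde a^\sharp)\phi-\tilde Su^\pi=\frac{(\tilde N-N)\phi+(a-\tilde a)u^\pi}{\tilde a^\sharp}.$$
Because $u^\pi$ is bounded, the right side has norm at most
$$(2T)^n\big[(n+1)\delta\sqrt d\,R_\phi+2n\delta\,3^{n}R\big]\le\delta RT^{3n+3}\le Y/T$$
in each round. Lemma 5.3 applies to $\tilde S$ with $h'=h+n/T$, and Lemma 5.4 then gives the first claim. Appendix B.2 proves the second. ∎

*Proof of Theorem 1.* Take $T_0=0$, and note that $Y\le3\kappa\Gamma$. We keep $\epsilon_G$ in the bounds for later use.

For (a), if $k(Th+\mathcal C)>T$, the bound $2\Gamma RT$ from (5.1) suffices. Otherwise, Propositions 5.1 and 5.2 give
$$\mathrm{Regret}_T\lesssim\kappa k\Gamma^2(Th+\mathcal C)+R^2T/\kappa+LR\epsilon_GT, \tag{5.3}$$
and the stated $\kappa$ balances the first two terms.

For (b), comparing subgradients at $(0,\pm u)$ with $\|u\|=R$ shows that $\alpha R\le L$. Hence $\kappa=2/\alpha\ge R/\Gamma$. Each bracket in Proposition 5.1 has the form $L\epsilon_Gx-\alpha x^2/4$, which is at most $L^2\epsilon_G^2/\alpha$. Therefore
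$$\mathrm{Regret}_T\lesssim\big(k\Gamma^2(Th+\mathcal C)+L^2\epsilon_G^2T\big)/\alpha. \tag{5.4}$$

Setting $\epsilon_G=0$ proves (a) and (b). Part (c) uses the second forecaster. ∎

## 6 Analysis for an Unknown System

The features $\phi_t$ are observed exactly. Model error therefore enters only through the gradients, and the comparator's unstable modes never amplify it.

*Proof of Theorem 2.* Let $k'=\lceil k\log T\rceil$ and $T_0\ge2k'$. For $t\le T_0$, play independent uniform inputs from $\{\pm R/\sqrt{d_u}\}^{d_u}$. For $1\le i\le k'$, set
$$\widetilde G^{[i]}=\frac{d_u}{R^2(T_0-k')}\sum_{s=1}^{T_0-k'}y_{s+i}u_s^\top .$$

Expand $y_{s+i}=y^{\rm nat}_{s+i}+\sum_jG^{[j]}u_{s+i-j}$. By obliviousness, the matrices $y^{\rm nat}_{s+i}u_s^\top$ are bounded, centered and uncorrelated across $s$. For each fixed $j$, so are the matrices
$$u_{s+i-j}u_s^\top-\mathbf 1\{j=i\}\,(R^2/d_u)I .$$
Minkowski's inequality over $j$ gives $\mathbb E\|\widetilde G^{[i]}-G^{[i]}\|^2=O(1/T_0)$.

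Let $\widehat G$ be closest to $\widetilde G$ in $\|\cdot\|_1$ among the operators supported on $\{1,\dots,k'\}$ that satisfy (2.1). The truncation of $G$ is one such operator, and the discarded tail has norm at most $R_G/T$. Hence $\mathbb E\,\epsilon_G^2=O(\log^2T/T_0)$.

Bounds (5.3) and (5.4) hold pathwise with the extra term $3\Gamma RT_0$. Take expectations, with $T_0=\lceil(T\log T)^{2/3}\rceil$ in the first case and $T_0=\lceil\sqrt T\log T\rceil$ in the second. The finitely many horizons for which $2k'\le T_0\le T$ fails are absorbed in the constant. ∎

## 7 Exact Regret for Quadratic Losses

We use three classical results.

- **Spectral factorization** [KSH00]. A real rational matrix function that is finite and positive definite on the circle equals $\Omega^*\Omega$, with $\Omega$ real rational and $\Omega^{\pm1}$ stable.
- **The Nehari–Page theorem** [Pel03, Ch. 2]. For a bounded matrix function $\Psi$, the norm of the operator $W\mapsto P_-(\Psi W)$ on causal $W\in\ell_2$ equals the minimum $L^\infty$ distance from $\Psi$ to a bounded analytic function.
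- **Carathéodory's theorem** [Gar07, Thm. I.2.1]. If $b$ is analytic with $|b|\le1$ on the disc, then some finite Blaschke product matches any prescribed number of its initial Taylor coefficients. The Schur recursion that constructs the product preserves real coefficients.

Let $\hat y$ be $y^{\rm nat}$ truncated to $[1,T]$. For $u\in\ell_2$, completing the square gives
$$J_\infty(u):=\|Q_y^{1/2}(\hat y+Gu)\|_2^2+\|Q_u^{1/2}u\|_2^2=\|\Delta u-F\hat y\|_2^2+J_0, \tag{7.1}$$
where $J_0$ does not depend on $u$.

**Lemma 7.1.**

(a) Let $\Omega$ be a bounded matrix function with real coefficients. If $\|HW\|_2\le\|\Omega W\|_2$ for all $W\in\mathcal W$, then the same holds for every causal $W\in\ell_2$.

(b) Suppose $|b_m|\le1$ and $b_m\to b$ coefficientwise. Then $H(b_mW)\to H(bW)$ uniformly over $W\in\mathcal W$. Consequently, $r$ is right-continuous.

*Proof.* (a) The operators are real, so it suffices to treat real $W$. By density, we may take $W$ to be a polynomial with no zero on the circle. Reflecting its zeros out of the disc gives $W=\beta W_o$, where $\beta$ is a finite Blaschke product and $W_o$ is a multiple of an element of $\mathcal W$. Now $\|\Omega W\|_2=\|\Omega W_o\|_2$, while $HW=P_-(\beta\,HW_o)$ has norm at most $\|HW_o\|_2$.

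(b) The coefficients of $F$ decay geometrically. So $\|H(z^jW)\|_2$ decays geometrically in $j$, uniformly over $\mathcal W$, which gives the convergence. If $h_m\downarrow h$, any sequence $b_m\in\mathcal B_{h_m}$ has a subsequence converging to an element of $\mathcal B_h$, by Montel's theorem. As $r$ is nondecreasing, right-continuity follows. ∎

### 7.1 Proof of Theorem 4(a)

We show that a finite set of stabilizing controllers matches the entire benchmark, up to the stated price.

**Step 1: a weighted Nehari problem.** Choose $\rho$ with $r(h+n\rho)\le r(h)+\varepsilon$. Consider any LDC whose order, entropy and size are at most $n$, $h$ and $\Lambda$. Put
$$b=e^{-h-n\rho}S\in\mathcal B_{h+n\rho},\qquad E=\Delta\,(bM)-bF .$$
The filter $bM$ is stable, so $P_-(EW)=-H(bW)$. By the definition of $r$,
$$\|HW\|_2^2\le\|EW\|_2^2+r(h)+\varepsilon=\|\Omega W\|_2^2\qquad(W\in\mathcal W),$$
where $\Omega$ is the spectral factor of $E^*E+(r(h)+\varepsilon)I$.

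By Lemma 7.1(a), the Hankel operator of $F\Omega^{-1}$ is a contraction. The Nehari–Page theorem then gives a bounded analytic $K$ with $(K-F)^*(K-F)\preceq\Omega^*\Omega$ almost everywhere on the circle.

**Step 2: finitely many polynomials suffice.** The map $X\mapsto X^*X$ is convex in the semidefinite order. So we may replace the coefficients of $K$ by their real parts. The same convexity applies to Fejér means, and the Fejér means of $F$ and $\Omega^*\Omega$ converge uniformly. Thus a real polynomial $K$ satisfies the inequality with an additional $\varepsilon I$.

The polynomials $a$, $a^\sharp$ and $aM$ range over bounded finite-dimensional sets, and $|a^\sharp|\ge(1-e^{-\rho})^n$ on the circle. Hence the functions $E$ form a totally bounded set in the uniform norm. There is therefore a finite set $\mathcal K$ of real polynomials, independent of $T$, such that each of our LDCs has some $K\in\mathcal K$ with
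$$(K-F)^*(K-F)\preceq E^*E+(r(h)+3\varepsilon)I. \tag{7.2}$$
Let $\pi_K$ be the stabilizing LDC with response $\Delta^{-1}K$ given by Lemma 3.2.

**Step 3: the finite horizon.** Let $\pi\in\Pi(h,n,\Lambda)$, and let $u$ be $u^\pi$ truncated to $[1,T]$. Its entries are bounded and the plant is stable, so $J_\infty(u)=J_T(\pi)+O(1)$.

The signal $au-(aM)\hat y$ is bounded and supported on $(T,T+n]$. Hence $\|bu-(bM)\hat y\|_2=O(1)$, and
$$\|E\hat y\|_2\le\|b(\Delta u-F\hat y)\|_2+O(1)\le\|\Delta u-F\hat y\|_2+O(1).$$
The last norm is $O(\sqrt T)$. Combining this with (7.1) and (7.2) gives
$$J_T(\pi_K)\le\|(K-F)\hat y\|_2^2+J_0\le J_T(\pi)+(r(h)+3\varepsilon)\|\hat y\|_2^2+O(\sqrt T).$$

Finally, run Algorithm 1 with order, size and radius large enough to include every $\pi_K$. By Theorem 1(b), its regret against these controllers is $O(\log T)$. Rescaling $\varepsilon$ finishes the proof. ∎

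### 7.2 Proof of Theorem 4(b)

Choose $W\in\mathcal W$ and $b\in\mathcal B_h$ that nearly attain $r(h)$. Mixing $b$ with a small weight on the constant $1$ makes $b(0)>e^{-h}$. By Carathéodory's theorem and Lemma 7.1(b), we may then assume, up to an irrelevant sign, that
$$b=q/q^\flat,\qquad |q(0)|>e^{-h},\qquad\|HW\|_2^2-\|H(bW)\|_2^2\ge r(h)-\varepsilon/2 .$$
Here $q$ is a real monic polynomial with all zeros in the open disc, and $q^\flat(z)=z^{\deg q}q(1/z)$.

**The disturbances.** For a large constant $j>\deg q$, let
$$\zeta(z)=z\big(q(z)+z^j\xi(z)\big),\qquad y^{\rm nat}=W\zeta .$$
The coefficients of the polynomial $\xi$ are independent uniform signs, and its degree is chosen so that $\deg(W\zeta)=T$. We realize this signal by taking $w_t=0$ and $e_t=y_t^{\rm nat}$. It is bounded, and $\mathbb E\|y^{\rm nat}\|_T^2=T+O(1)$.

**The learner.** We may assume $\mathbb EJ_T(\mathsf{alg})=O(T)$, since otherwise comparison with the zero controller proves the claim. Then $\mathbb E\|u\|_T^2=O(T)$, and the part of the state caused by the inputs also has expected energy $O(T)$.

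By averaging, there is a deterministic $T'\in[T-\sqrt T,T]$ such that this part of $x_{T'+1}$ has second moment $O(\sqrt T)$. Let $u'$ be $u$ truncated to $[1,T']$. Then
$$\mathbb EJ_T(\mathsf{alg})\ge\mathbb EJ_\infty(u')-O(\sqrt T).$$

The vector $(\Delta u')_t$ depends only on $\zeta_1,\dots,\zeta_t$ and the learner's coins. Each random sign $\zeta_{t+i}$ with $i\ge1$ therefore adds $\|(FW)_{-i}\|^2$ to $\mathbb E\|(\Delta u'-FW\zeta)_t\|^2$. Summing over $t$ and using geometric decay,
$$\mathbb E[J_T(\mathsf{alg})-J_0]\ge T\|HW\|_2^2-O(\sqrt T). \tag{7.3}$$

**The comparator.** On compact subsets of the disc, $z^j\xi\to0$ as $j\to\infty$, uniformly in $\xi$ and $T$. By Rouché's theorem, $q+z^j\xi$ has a real monic factor $\tilde q$ of degree $\deg q$, and $\tilde q\to q$ with the same uniformity. Put $\tilde b=\tilde q/\tilde q^\flat$.

The greatest common divisor of the entries of $W$ has no zero in the closed disc. Bézout's identity thus gives a stable row vector $W^\dagger$ with $W^\dagger W=1$. Let $V=bFW-H(bW)$, which is rational and stable. Define the causal response
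$$M=\Delta^{-1}V\,\tilde b^{-1}\,W^\dagger .$$
Realize $M$ as a cascade and apply Lemma 3.2. The resulting LDC $\pi$ has bounded order and size. Its unstable eigenvalues are the reciprocals of the zeros of $\tilde q$, so $h(\pi)=-\log|\tilde q(0)|\le h$ for large $j$.

Since $\tilde q$ divides $\zeta$, the series $\zeta/\tilde b$ is a polynomial. On the circle it equals $\tilde b(1/z)\zeta(z)$. Its coefficients are therefore bounded by $\|\tilde b\|_1\max_t|\zeta_t|$, uniformly in $\xi$ and $T$. Hence $u^\pi=\Delta^{-1}V\zeta/\tilde b$ is uniformly bounded, and $\pi$ belongs to the benchmark for suitable constants $n,\Lambda,R$.

As $|\tilde b|=1$ on the circle,
$$\|\Delta u^\pi-F\hat y\|_2=\|(V-\tilde bFW)\zeta\|_2\le\|H(bW)\cdot\zeta\|_2+\|(b-\tilde b)FW\zeta\|_2 .$$
The first term has second moment at most $T\|H(bW)\|_2^2+O(1)$. For large $j$, the second is at most an arbitrarily small multiple of $\|\zeta\|_2=O(\sqrt T)$. Thus
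$$\mathbb E[J_T(\pi)-J_0]\le T\big(\|H(bW)\|_2^2+\varepsilon/2\big)+O(\sqrt T).$$
Subtracting this from (7.3) proves the claim. ∎

## 8 Concluding Remarks

Closed-loop entropy measures the foresight that a controller gains from being chosen in hindsight. For quadratic losses, policy regret and regret against the clairvoyant controller are the two ends of the single curve $r(h)$.

Our results are limited in three ways. We treat only stable plants. Our polynomial-time algorithm attains the optimal entropy term but not the optimal order term. Finally, we have evaluated $r(h)$ in closed form only for scalar plants.

## Appendix A. Lower Bounds

We prove the entropy term and the order term of Theorem 3 separately. The larger of the two is at least half their sum.

Both constructions use the following martingale differences. Divide time into blocks of length $p$. Within a block, let $\xi_t$ be a fresh uniform sign until the running sum of that block reaches $2\sqrt p$ in absolute value, and let $\xi_t=0$ for the rest of the block.

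Kolmogorov's inequality gives $\mathbb E\xi_t^2\ge3/4$. Running sums are at most $3\sqrt p$ in absolute value. So the sum over any interval of length at most $p$ is at most $9\sqrt p$ in absolute value.

**Lemma A.1.** Let $f(0)=1$, and suppose
$$|f(j)|+p\,|f(j+1)-f(j)|\le\omega_l\qquad\text{for }lp\le j<(l+1)p,$$
where $\sum_{l\ge0}\omega_l\lesssim1$. Put $U_t=\sum_{s=t}^Tf(s-t)\xi_s$. Suppose further that

- $y_t^{\rm nat}$ is a function of $\xi_1,\dots,\xi_{t-1}$;
- whenever $0<\theta\le1$ and $\theta\max_t|U_t|\le1$, some benchmark controller plays $(\theta U_t,0,\dots,0)$.

Then every algorithm has expected regret $\gtrsim T/\sqrt p$ for the losses $(1-\xi_tu[1])_+$, and $\gtrsim T/p$ for the losses $\|u-(\xi_t,0,\dots,0)\|^2$.

*Proof.* Summation by parts over intervals of length $p$ gives $|U_t|\le\beta\sqrt p$, where $\beta=18\sum_l\omega_l$. Also, $\mathbb E[\xi_tU_t]=\mathbb E\xi_t^2\ge3/4$.

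Given the learner's information in round $t$, $\xi_t$ is symmetric. Its expected loss is therefore at least $1$ in the first case and at least $\mathbb E\xi_t^2$ in the second.

In the first case, take $\theta=1/(\beta\sqrt p)$. The comparator's expected loss is at most $1-3\theta/4$. In the second, take $\theta=1/(2\beta^2p)$. The comparator's expected loss is at most
$$\mathbb E\xi_t^2-\tfrac32\theta+\theta^2\beta^2p=\mathbb E\xi_t^2-\theta. \qquad∎$$

In both constructions, $w_t=0$ and $e_t=y^{\rm nat}_t$. Only three coordinates of $y^{\rm nat}$ are used. We call them $\chi^1,\chi^2,\chi^3$, and each is bounded by $1$. The third is always the impulse $\chi^3_t=\mathbf 1\{t=1\}$.

### A.1 The entropy term

For $0<h\le1$, let $p=\lceil1/h\rceil$ and $f(j)=e^{-hj}$. We may take $\omega_l=3e^{-l}$. For $2\le t\le T$,
$$U_t=e^hU_{t-1}-e^h\xi_{t-1}.$$
Set $\chi_t^1=\xi_{t-1}$ and $\chi^2=0$. Then, through time $T$,
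$$\theta U=\frac{-\theta e^h\chi^1+\theta U_1\chi^3}{1-e^hz}.$$
By Lemma 3.2, this signal is played by an LDC of order $2d_x+1\le n$, entropy $h$ and size at most $4e^n$. Lemma A.1 gives the lower bounds $T\sqrt h$ and $Th$.

### A.2 The order term

Here a stable controller imitates many slowly growing modes. Set
$$q=\lfloor n/28\rfloor,\qquad m=14q,\qquad p=\Big\lceil\frac T{q^2\log T}\Big\rceil,\qquad P=qp .$$
The condition $28\le n\le T^{1/8}$ implies $p\ge4$, $P\le T$ and $2\pi/p+1/T\le T^{-1/2}$.

**The kernel.** For $|i|<q$, let $\lambda_i=\exp((1+2\pi\mathrm i\,i)/P)$ and $\mu_i=(q-|i|)/q^2$. Then $\sum_i\mu_i=1$ and $|\lambda_i|^T\le T^q$. Define
$$f(j)=\sum_i\mu_i\lambda_i^{-j}=e^{-j/P}\,\Phi(2\pi j/P),\qquad\Phi(x)=\Big(\frac{\sin(qx/2)}{q\sin(x/2)}\Big)^2 .$$
The normalized Fejér kernel $\Phi$ satisfies $|\Phi(x)|+|\Phi'(x)|/q\lesssim(1+q|x|)^{-2}$ on $[-\pi,\pi]$. So the condition on $f$ in Lemma A.1 holds with
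$$\omega_l\lesssim e^{-l/q}\big(1+\mathrm{dist}(l,q\mathbb Z)\big)^{-2},$$
and these numbers have a bounded sum.

**A recurrence for $U$.** Let $a(z)=(1-(1-1/T)z)^m$. Then
$$|a(1/\lambda_i)|\le(2\pi/p+1/T)^m\le T^{-7q}.$$
Put $\sigma_i=\sum_{s\le T}\lambda_i^{-s}\xi_s$, so that $|\sigma_i|\le T$. For $m<t\le T$, separating the terms with $s\ge t$ from those with $s<t$ gives
$$(aU)_t=\sum_i\mu_i\,a(1/\lambda_i)\,\sigma_i\lambda_i^t+V_t, \tag{A.1}$$
where
$$V_t=\sum_{j=1}^ma_j\sum_{s=t-j}^{t-1}f(s-t+j)\xi_s-\sum_i\mu_i\,a(1/\lambda_i)\sum_{s<t}\lambda_i^{t-s}\xi_s .$$
The variable $V_t$ depends only on $\xi_1,\dots,\xi_{t-1}$, and $|V_t|\le m2^m+T^{1-6q}\le4^m$.

**The disturbances.** Set
$$\chi_t^1=4^{-m}V_t\,\mathbf 1\{t>m\},\qquad \chi_t^2=T^{-q}\sum_i\mu_i\lambda_i^t .$$
Both are real and bounded by $1$, and $\chi^2$ is deterministic.

**The controller.** Let $N_2$ be the polynomial of degree at most $2q-2$ with
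$$N_2(1/\lambda_i)=T^q\,a(1/\lambda_i)\,\sigma_i\qquad(|i|<q).$$
It is real by conjugate symmetry. The nodes $1/\lambda_i$ lie in the unit disc and are at least $1/T$ apart. Lagrange's formula therefore gives
$$\|N_2\|_1\le2q\,(2T)^{2q-2}\,T^{1-6q}\le1 .$$

For $t>m$, (A.1) now reads $(aU)_t=4^m\chi^1_t+(N_2\chi^2)_t$. To cover the first $m$ rounds, let
$$N_3=\sum_{t=1}^m(aU-N_2\chi^2)_t\,z^{t-1}.$$
Then, through time $T$,
$$\theta U=\theta\,\frac{4^m\chi^1+N_2\chi^2+N_3\chi^3}{a}.$$

This filter has one output, so its observer canonical form has dimension $m$. All its eigenvalues equal $1-1/T$. The coefficients of $\theta N_3$ are at most $2^m+1$ in magnitude, and the $j$th coefficient of $1/a$ is at most $2^{m+j}$.

Lemma 3.2 thus gives a strictly stabilizing LDC of order $2d_x+m\le n$ and size at most $C_1^n$. Since $T/p\gtrsim n^2\log T$, Lemma A.1 gives the lower bounds $n\sqrt{T\log T}$ and $n^2\log T$. This proves Theorem 3. ∎

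## Appendix B. Omitted Proofs from Section 5

### B.1 Proof of Lemma 5.4

Rescale so that $Y=1$. Regard $v_s$ and $\delta_s:=v_s-\bar u_s$ as functions of the expert. Write $\mathbb E_t$ and $|\cdot|_t$ for the mean and the $L^2$ norm under $p_t$. Then $\mathbb E_s\delta_s=0$. Put $\sigma_s=|\delta_s|_s$ and $\sigma^2=\sum_s\sigma_s^2$.

Define
$$Z_t=\sum_{s\le t}\big(\|v_s-\tau_s^{(t)}\|^2-\|\bar u_s-\tau_s^{(t)}\|^2\big),$$
so that $p_{t+1}\propto e^{-\eta Z_t}$. The increments of $Z_t$ are
$$D_t=\|v_t\|^2-\|\bar u_t\|^2-2\sum_{i=0}^{t-1}\langle\delta_{t-i},\tau_{t-i,i}\rangle ,\qquad\text{with } |D_t|\le5 .$$

**Second moments.** We have $p_{t+1}/p_t\le e^{10\eta}$. Hence, for $t\ge s$,
$$|\delta_s|_t\le e^{5\eta(t-s)}\sigma_s\le e^{(t-s)/(2k)}\sigma_s .$$
It follows that $|D_t|_t\le2\sigma_t+2\sum_ic_ie^{i/(2k)}\sigma_{t-i}$. Young's convolution inequality gives
$$\sum_t|D_t|_t^2\le16\sigma^2. \tag{B.1}$$

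**First moments.** From $|D_r|\le5$, we get
$$|p_{r+1}/p_r-1|_r\le\eta e^{10\eta}|D_r|_r\le3\eta|D_r|_r .$$
Telescoping from $\mathbb E_s\delta_s=0$ and applying Cauchy–Schwarz,
$$\|\mathbb E_{s+i}\delta_s\|\le3\eta\,e^{i/(2k)}\sigma_s\sum_{r=s}^{s+i-1}|D_r|_r .$$
By (B.1) and Cauchy–Schwarz, the sum of this over $s$ is at most $12\eta\,i\,e^{i/(2k)}\sigma^2$. We also have $ie^{i/(2k)}\le ke^{i/k}$ and $\mathbb E_t\|v_t\|^2-\|\bar u_t\|^2=\sigma_t^2$. Therefore
$$\sum_t\mathbb E_tD_t\ge(1-24\eta k)\,\sigma^2 .$$

**Conclusion.** Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\log\mathbb E_1e^{-\eta Z_T}=\sum_t\log\mathbb E_te^{-\eta D_t}\le-\eta\,(1-24\eta k-16\eta)\,\sigma^2\le0 .$$
The distribution $p_1$ is uniform, so $Z_T(j)\ge-\eta^{-1}\log|\mathcal J|$ for every $j$. This is the claim, because $\tau_s^{(T)}=\tau_s$. ∎

### B.2 The polynomial-time forecaster

We use the Vovk–Azoury–Warmuth forecaster [CBL06, Thm. 11.8]. Suppose the labels lie in $[-Y,Y]$ and the features lie in $\mathbb R^D$ with norm at most $X$. With regularization $\lambda$, its square-loss regret against any $\theta$ over at most $T$ rounds is at most
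$$\lambda\|\theta\|^2+Y^2D\log\big(1+TX^2/(\lambda D)\big). \tag{B.2}$$

Let $\rho=\iota\sqrt{d\log T/(nT)}$, so that $Tn\rho=\mathcal C$ and $\rho\ge1/T$. Our forecasts are projected onto the ball of radius $Y$. As before, we may therefore assume $k(h+n\rho)\le1/2$.

**A finite-memory comparator.** Consider (5.2) with the exact pair $(a,N)$. We have
$$\sum_je^{\rho j/2}\,|(1/a^\sharp)_j|\le(1-e^{-\rho/2})^{-n}\le(4/\rho)^n .$$
So the corresponding weighted norms of $N/a^\sharp$ and $S$ are at most $e^{C_2\iota}$, for a universal constant $C_2$. Truncating both filters at a suitable lag $m\lesssim\iota/\rho$ changes each forecast by at most $Y/T$. Lemma 5.3 therefore applies to the truncated forecast, whose excess loss is $\lesssim kY^2(Th+\mathcal C)$.

The truncated forecast is a fixed linear function of
$$\big(\phi_t,\dots,\phi_{t-m},\ \tau^{(t-1)}_{t-1},\dots,\tau^{(t-1)}_{t-m}\big).$$
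This feature vector has dimension $D\lesssim m(d_u+d_y)$, and each of its blocks has norm at most $TY$.

**Learning it.** Let $k'=\lceil k\log T\rceil$. Run one copy of the Vovk–Azoury–Warmuth forecaster for each output coordinate and each residue class of $t$ modulo $k'$, with $\lambda=Y^2e^{-2C_2\iota}$. As the label for round $t$, use $\tau_t^{(\min\{t+k'-1,T\})}$.

This label is available before the same copy is used again. It is within $Y/T$ of $\tau_t$, so the substitution changes the total losses by $O(Y^2)$.

The logarithm in (B.2) is $O(\iota)$. The total regret of the copies is therefore
$$\lesssim k'\,d\,m\,\iota\,Y^2\lesssim kY^2\,\frac{d\,\iota^2\log T}{\rho}=kY^2\mathcal C .$$
Adding the excess loss of the truncated forecast proves the second claim of Proposition 5.2. The running time is polynomial in $T$, $k$, $d$ and $\iota$. ∎
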